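\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title[Optimal mixing of random swaps]{Optimal mixing of random swaps\\ for optimal transport problems\\ relaxed via convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exchanging the destinations of two particles preserves the marginals of a coupling.
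We prove that the Metropolis chain built from such swaps on $n$ particles mixes in $\Theta(n\log n)$ steps.
This holds at every fixed temperature, for every bounded cost, for any fixed number of marginals, and in the presence of smooth convex penalties.
The chain solves relaxed optimal transport problems, including those via Bregman divergences, without leaving the set of couplings.
It also yields a polynomial time approximation scheme for multidimensional permanents with entries in any fixed interval $[\delta,1]$, $\delta>0$.
\end{abstract}
\maketitle

\section{Introduction}
We start from the following \emph{relaxed optimal transport problem}.
Given $C=(c_{ij})\in M_N(\mathbb{R})$, positive probability vectors $x,y\in\mathbb{R}^N$, a strictly convex function $f$ and $\gamma>0$, minimize
\begin{equation}\label{breg}
\sum_{i,j=1}^N \big(c_{ij}\pi_{ij}+\gamma D_f(\pi_{ij},x_iy_j)\big),
\quad D_f(r,r_0):=f(r)-f(r_0)-f'(r_0)(r-r_0),
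\end{equation}
among nonnegative matrices $(\pi_{ij})$ with row sums $x$ and column sums $y$.

For $f(r)=r\log r$ the usual method is Sinkhorn's algorithm~\cite{Cu}, whose iterates violate the constraints.
Takatsu~\cite{Ta} proposed instead, for general $f$, a gradient descent inside the set of couplings.
Each partial derivative in that method measures the effect of an exchange of mass on a $2\times2$ submatrix.
No rate is given there, and the time complexity of~\eqref{breg} is raised as a question in~\cite{MST}.

We ask how fast such exchanges solve the problem when they are made one at a time and at random.
Divide the mass into $n$ equal particles, so that a coupling becomes an assignment of $n$ sources to $n$ destinations.
The \emph{swap chain} picks two particles, proposes to exchange their destinations, and accepts by the Metropolis rule.
The same chain makes sense for $d\geq2$ marginals.
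Our main result (Theorem~\ref{main}) states that, for a convex energy whose first three derivatives have size at most $\beta$, its relaxation time and mixing time satisfy
\[
t_{\rm rel}=\Theta(n),\qquad t_{\rm mix}=\Theta(n\log n),
\]
with constants depending only on $d$ and $\beta$.
There is no smallness assumption on $\beta$ and no structural assumption on the cost.
For the Kullback--Leibler divergence, $\beta$ is the oscillation of $C/\gamma$, and the chain reaches equilibrium after reading $O(n\log n)$ of the $n^d$ costs.
The constants grow exponentially in $\beta$. This growth is unavoidable, and the theorem is false without convexity (Remarks~\ref{expo} and~\ref{conv}).

For zero energy and $d=2$, the chain is the random transposition shuffle of Diaconis and Shahshahani~\cite{DS}.
For a linear energy and $d=2$, its stationary law is a Mallows-type model, whose relation to entropic optimal transport was found by Mukherjee~\cite{Mu}.
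These laws can be sampled in polynomial time by other chains~\cite{JSV}, and fast hit-and-run samplers are known for two particular costs on the line~\cite{Zh}.
A greedy swap method for optimal transport is shown in~\cite{JLQY} to reach a local optimum.
We know of no earlier bound of the optimal order for arbitrary bounded costs at all temperatures.

For $d\geq3$, we know of no earlier polynomial time sampler in this generality.
The normalizing constant is then a $d$-dimensional permanent.
For entries in $[\delta,1]$, Barvinok and Samorodnitsky~\cite{BS} approximate it within a factor $n^{O(1)}$, and Barvinok~\cite{Ba} obtains a factor $1+\varepsilon$ in quasi-polynomial time when $\delta$ is close enough to $1$.
We obtain a factor $1+\varepsilon$ in randomized polynomial time for every $\delta>0$ (Corollary~\ref{perm}).

The proof reveals the particles one at a time, as in the martingale method of Lu and Yau~\cite{LY}.
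The main point is the following.
If a law is nearly stationary and a few of its particles are nearly independent, then convexity and the marginal constraints determine the law of one particle.
The lack of independence is an increment of the very quantity being estimated, so the errors telescope.
Revealing variables in order to remove correlations is the pinning idea of~\cite{Mo,RT}, and our recursion resembles the entropy hierarchy of Lacker~\cite{La}.
For diffusions, the role of convexity is known from~\cite{CNZ,Wa}, and a dynamics preserving the marginals is studied in~\cite{CLP}.

In Section~2 we define the energies and relate them to~\eqref{breg}.
In Section~3 we prove an entropy inequality with a logarithmic defect (Corollary~\ref{defect}).
In Section~4 we prove a Poincar\'e inequality (Proposition~\ref{poincare}) and deduce the main theorem.

\section{Relaxed optimal transport problem}
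Fix $d\geq2$ and $\beta\geq1$.
The letter $K$ denotes a constant, changing from line to line, of the form $\ee^{Ad\beta}$ with an absolute constant $A>0$.
We write $a\lesssim b$ for $a\leq Kb$.

Let $V_1,\dots,V_d$ be sets with $n$ elements each, let $E:=V_1\times\dots\times V_d$, and let $m$ be the uniform probability measure on $E$.
The norms of $L^2(m)$ and $L^2(m\otimes m)$ are both denoted by $\|\cdot\|$.
For a signed measure $\pi$ and a function $\theta$, we write $\pi(\theta):=\sum_e\pi(e)\theta(e)$.
A \emph{coupling} is a probability measure on $E$ whose $d$ marginals are uniform.
For probability measures $a,b$, put $\KL(a,b):=\sum a\log(a/b)$.
We use the chain rule for $\KL$ and the standard inequalities
\begin{equation}\label{standard}
\begin{gathered}
\|a-b\|_1^2\leq2\KL(a,b),\qquad \sum\big(\sqrt a-\sqrt b\big)^2\leq\KL(a,b),\\
a(\theta)\leq\KL(a,b)+\log b(\ee^\theta).
\end{gathered}
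\end{equation}

\begin{definition}
A function $\Phi$ of a probability measure $\pi$ on $E$ is an \emph{admissible energy} if it is a finite sum
\[
\Phi(\pi)=\sum_\omega f_\omega\big(\pi(\phi_\omega)\big),
\]
where $\phi_\omega:E\to[0,1]$, each $f_\omega\in C^3([0,1])$ is convex, and
\[
\sum_\omega b_\omega\leq\beta,\qquad b_\omega:=\max_{j=1,2,3}\|f_\omega^{(j)}\|_\infty .
\]
Its gradient is $U_\pi:=\sum_\omega f_\omega'(\pi(\phi_\omega))\phi_\omega$.
\end{definition}

Up to an additive constant, every linear energy $\pi\mapsto\pi(c)$ with $\max c-\min c\leq\beta$ is admissible.
From now on $\Phi$ is admissible.
The supremum norm and the oscillation of $U_\pi$ are at most $\beta$, and
\begin{equation}\label{monotone}
\|U_\pi-U_{\pi'}\|_\infty\leq\beta\|\pi-\pi'\|_1,\qquad(\pi-\pi')(U_\pi-U_{\pi'})\geq0.
\end{equation}

For $z=(e,e')\in E^2$ and $1\leq s\leq d$, let $\tau_sz=(\tilde e,\tilde e')$ be obtained by exchanging the $s$th coordinates of $e$ and $e'$.
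Define
\[
\nabla_s\theta(z):=\theta(e)+\theta(e')-\theta(\tilde e)-\theta(\tilde e').
\]
This vanishes if $\theta$ is \emph{additive}, that is, $\theta(e)=\sum_s\alpha_s(e_s)$.
The converse holds quantitatively.

\begin{lemma}\label{anova}
For $\theta:E\to\mathbb{R}$, set $\theta^\circ:=\theta-\sum_s\E_m[\theta\,|\,e_s]+(d-1)m(\theta)$. Then
\[
\|\theta^\circ\|^2\leq\sum_{s=1}^d\|\nabla_s\theta\|^2.
\]
\end{lemma}
\begin{proof}
Let $\theta=\sum_{S\subset\{1,\dots,d\}}\theta_S$ be the orthogonal decomposition in which $\theta_S$ depends only on the coordinates in $S$ and has mean zero in each of them.
Then $\theta^\circ=\sum_{|S|\geq2}\theta_S$.
The average of $\nabla_s\theta(e,e')$ over $e'$ is $\sum_{S\ni s,\,|S|\geq2}\theta_S(e)$.
Apply Jensen's inequality and sum over $s$.
\end{proof}

\begin{lemma}\label{minimizer}
There is a unique coupling $P$ minimizing $\Phi(\pi)+\KL(\pi,m)$.
It is the only positive coupling for which $\log P+U_P$ is additive.
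The oscillation of $\log P$ is at most $(d+1)\beta$.
\end{lemma}
\begin{proof}
The objective is continuous and strictly convex on a compact convex set.
At a coupling with a zero entry, its derivative in the direction of $m$ is $-\infty$, so $P$ is positive.
A positive coupling is the minimizer exactly when the gradient is orthogonal to all signed measures with zero marginals, that is, additive.
Write $P(e)=\exp(\sum_s\alpha_s(e_s)-U_P(e))$.
The slices $\{e_s=v\}$ and $\{e_s=v'\}$ have equal mass, hence $|\alpha_s(v)-\alpha_s(v')|\leq\beta$.
This gives the last assertion.
\end{proof}

We call $P$ the \emph{relaxed coupling}.
The problem~\eqref{breg} is a special case.

\begin{proposition}\label{bregman}
Let $f\in C([0,1])\cap C^3((0,1])$ satisfy $f''>0$ and $f'(0+)=-\infty$, and let $(p^\gamma_{ij})$ be the minimizer of~\eqref{breg}.
Let $d=2$, and suppose that $V_1$ and $V_2$ are partitioned into sets $A_i$ and $B_j$ of sizes $nx_i$ and $ny_j$.
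Then, for some $\beta$ independent of $n$, there is an admissible energy such that $P(A_i\times B_j)=p_{ij}^\gamma$ for all $i,j$.
For $f(r)=r\log r$, one can take $\beta=\max\{1,(\max c_{ij}-\min c_{ij})/\gamma\}$.
\end{proposition}
\begin{proof}
By \cite[Lemma~3.7]{Ta}, all $p^\gamma_{ij}$ are positive and $c_{ij}+\gamma(f'(p^\gamma_{ij})-f'(x_iy_j))$ is the sum of a function of $i$ and a function of $j$.
Let $\pi$ be uniform on each $A_i\times B_j$ with mass $p^\gamma_{ij}$.
Choose $0<r_0<\min p_{ij}^\gamma$ and $b>0$ with $b\gamma rf''(r)>1$ on $[r_0,1]$.
The function
\[
g_{ij}(r):=b\big(c_{ij}r+\gamma D_f(r,x_iy_j)\big)-r\log\frac{r}{x_iy_j}
\]
has a positive second derivative on $[r_0,1]$, so it extends to a convex $C^3$ function on $[0,1]$.
Take the energy with $f_\omega=g_{ij}$ and $\phi_\omega=1_{A_i\times B_j}$.
Then $\log\pi+U_\pi$ is additive, and $\pi=P$ by Lemma~\ref{minimizer}.
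For $f(r)=r\log r$, the linear energy with cost $c_{ij}/\gamma$ on $A_i\times B_j$ has the same property.
\end{proof}

\section{Entropy estimates}
An \emph{assignment} is a set $M\subset E$ of $n$ points that uses each element of each $V_s$ exactly once.
The uniform measure $\pi_M$ on $M$ is a coupling.
The \emph{Gibbs measure} is the probability measure
\[
\mu(M)\propto\exp\big(-n\Phi(\pi_M)\big)
\]
on assignments.
Throughout this section, $\nu=F\mu$ is any positive probability measure on assignments.

Given $M$, let $X_1,\dots,X_n$ be its points in a uniformly random order, and put $Z:=(X_1,X_2)$.
Let $M^s$ be the assignment obtained by replacing the two points $Z$ with $\tau_sZ$.
For a function $u$ of $M$, define
\begin{align*}
\cE(u)&:=\sum_{s=1}^d\E_\mu\big[(u(M)-u(M^s))^2\big],\\
\cI(\nu)&:=\sum_{s=1}^d\E_\mu\Big[(F(M)-F(M^s))\log\frac{F(M)}{F(M^s)}\Big].
\end{align*}
Both are zero by convention if $n=1$.
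We denote by $p^{(k)}$ and $q^{(k)}$ the conditional laws of $X_{k+1}$ given $X_1,\dots,X_k$ under $\mu$ and $\nu$, respectively, and set $p:=p^{(0)}$, $q:=q^{(0)}$.
Note that $p$ and $q$ are couplings.

The class of Gibbs measures is closed under conditioning.

\begin{lemma}\label{pin}
Condition on $X_1,\dots,X_k$, where $k<n$, and let $E'$ be the product of the sets of unused elements, each of size $n':=n-k$.
The conditional law $\mu'$ of the remaining points is the Gibbs measure of an admissible energy on $E'$.
Its gradient at $\pi$ is the restriction of $U_{\bar\pi}$, where
\[
\bar\pi:=\frac1n\sum_{i\leq k}\delta_{X_i}+\frac{n'}n\pi.
\]
The conditional law $\nu'$ and the restriction $u'$ of $u$ satisfy
$\E_\nu\cI(\nu')\leq\cI(\nu)$ and $\E_\mu\cE(u')\leq\cE(u)$.
\end{lemma}
\begin{proof}
The new energy is $(n/n')\Phi(\bar\pi)$.
The $j$th derivatives of the functions $f_\omega$ are multiplied by $(n'/n)^{j-1}\leq1$, so it is admissible.
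If $n'\geq2$, the two inequalities are equalities, because $(M,X_{k+1},X_{k+2})$ has the law of $(M,Z)$ and the integrand of $\cI$ is homogeneous of degree one in $F$.
If $n'=1$, their left-hand sides vanish.
\end{proof}

\begin{lemma}\label{taylor}
The ratio $r:=\mu(M^s)/\mu(M)$ lies in $[\ee^{-2\beta},\ee^{2\beta}]$.
For any probability measure $\pi$ on $E$, setting $\xi_\omega:=\pi_M(\phi_\omega)-\pi(\phi_\omega)$, we have
\[
r=\ee^{\nabla_sU_\pi(Z)}\Big(1+\sum_\omega f_\omega''(\pi(\phi_\omega))\,\nabla_s\phi_\omega(Z)\,\xi_\omega\Big)+\zeta,
\qquad|\zeta|\lesssim\sum_\omega b_\omega\xi_\omega^2+\frac1n.
\]
\end{lemma}
\begin{proof}
We have $\pi_{M^s}(\phi_\omega)=\pi_M(\phi_\omega)-\nabla_s\phi_\omega(Z)/n$ and $|\nabla_s\phi_\omega|\leq2$.
Hence $|\log r|\leq2\beta$ and $|\log r-\nabla_sU_{\pi_M}(Z)|\leq2\beta/n$.
Expand $f'_\omega$ at $\pi(\phi_\omega)$ and then the exponential, using $(\sum b_\omega|\xi_\omega|)^2\leq\beta\sum b_\omega\xi_\omega^2$.
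\end{proof}

We first control the very large and the very small values of $q/m$.

\begin{lemma}\label{tails}
With $T:=(2\ee^{2\beta})^d$, we have
\[
\sum_Eq\log_+\frac{q}{Tm}+\sum_E(m-Tq)_+\lesssim\cI(\nu).
\]
In particular, $T^{-1}\leq p/m\leq T$.
\end{lemma}
\begin{proof}
We may assume $n\geq2$.
Put $B:=2\ee^{2\beta}$ and $\ell(a,b):=a\log_+(a/(Bb))$.
This function is convex and positively homogeneous, and $\ell(a,b)\geq(a-Bb)_+$.
If $\nu(M)>B\nu(M^s)$, then $F(M)/F(M^s)\geq2\nu(M)/(B\nu(M^s))>2$.
Therefore, in all cases,
\[
\ell(\nu(M),\nu(M^s))\leq2\mu(M)(F(M)-F(M^s))\log\frac{F(M)}{F(M^s)}.
\]
Let $e\neq\tilde e$ differ only in the $s$th coordinate.
Swapping $e$ with the point that uses $\tilde e_s$ is a bijection from the assignments containing $e$ to those containing $\tilde e$.
Since $q(e)=n^{-1}\sum_{M\ni e}\nu(M)$, the subadditivity of $\ell$ gives
\[
\frac1n\sum_{e,\tilde e}\ell(q(e),q(\tilde e))\leq2\cI(\nu),
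\]
where the sum runs over all such ordered pairs.
Let $q_s$ be the average of the function $q$ over the first $s$ coordinates, so that $q_0=q$ and $q_d=m$.
By convexity, both $\sum_E\ell(q_{s-1},q_s)$ and $\sum_E\ell(q_s,q_{s-1})$ are at most $2\cI(\nu)$.
Finally,
\[
\log_+\frac q{Tm}\leq\sum_{s=1}^d\log_+\frac{q_{s-1}}{Bq_s},\qquad
(m-Tq)_+\leq\sum_{s=1}^dB^{d-s}(q_s-Bq_{s-1})_+.
\]
The $s$th term of the first sum does not depend on the first $s-1$ coordinates, so it has the same integral under $q$ and $q_{s-1}$.
This proves the inequality. For $\nu=\mu$, its right-hand side is zero.
\end{proof}

The next lemma says that near stationarity and near independence determine $q$.

\begin{lemma}\label{rigid}
Let $n\geq4$ and $\eta\geq1/n$.
Let $Q$ be a positive probability measure on $E$ such that
\begin{enumerate}
\item the oscillation of $\log Q$ is at most $(d+1)\beta$,
\item each marginal of $Q$ is within $\ell^1$-distance $\eta$ of the uniform measure,
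\item $|\nabla_s(\log Q+U_Q)|\leq\eta$ for every $s$.
\end{enumerate}
Let $J$ be the divergence $\KL$ of the law of $(X_1,\dots,X_4)$ under $\nu$ from $q^{\otimes4}$. Then
\[
\KL(q,Q)\lesssim\cI(\nu)+J+\eta.
\]
\end{lemma}
\begin{proof}
Put $\cI:=\cI(\nu)$, $\varepsilon:=\cI+J+\eta$ and $G:=\{1/(2T)\leq q/m\leq3T\}$.
By Lemma~\ref{tails} and~(1),
\begin{equation}\label{bad}
m(G^c)+Q(G^c)+q(G^c)+\sum_{G^c}q\log_+\frac qQ\lesssim\cI.
\end{equation}
Define
\[
\theta:=1_G\log\frac qQ,\qquad\psi:=\theta+U_q-U_Q.
\]
Both functions are bounded by $K$.

\begin{claim}\label{claim}
For every $s$, we have $\|\nabla_s\psi\|^2\lesssim\varepsilon$.
\end{claim}
\noindent{\it Proof.}
Let $\hat q$ be the law of $Z$ under $\nu$, and set $\bar r(z):=\E_\nu[r\,|\,Z=z]$ and $R:=\exp(\nabla_sU_q)$.
For $z$ in the support of $\hat q$,
\[
\hat q(\tau_sz)=\E_\mu[rF(M^s)1_{Z=z}],\qquad\bar r(z)\hat q(z)=\E_\mu[rF(M)1_{Z=z}].
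\]
The triangle inequality in $L^2$ and $(\sqrt a-\sqrt b)^2\leq(a-b)\log(a/b)$ yield
\begin{equation}\label{hell}
\sum_z\Big(\sqrt{\hat q(\tau_sz)}-\sqrt{\bar r(z)\hat q(z)}\Big)^2
\leq\E_\mu\Big[r\big(\sqrt{F(M^s)}-\sqrt{F(M)}\big)^2\Big]\lesssim\cI.
\end{equation}

We apply Lemma~\ref{taylor} with $\pi=q$.
Put $\bar\phi_\omega:=\phi_\omega-q(\phi_\omega)$.
Up to errors $O(1/n)$, the conditional expectations of $\xi_\omega$ and $\xi_\omega^2$ given $Z$ equal those of $\bar\phi_\omega(X_3)$ and $\bar\phi_\omega(X_3)\bar\phi_\omega(X_4)$.
The last two functions have mean zero under $q\otimes q$.
Hence
\[
|\bar r(Z)-R(Z)|\lesssim\big\|\mathrm{Law}_\nu(X_3,X_4\,|\,Z)-q\otimes q\big\|_1+\frac1n.
\]
By~\eqref{standard} and the chain rule, $\E_\nu|\bar r(Z)-R(Z)|^2\lesssim\varepsilon$ and $\sum(\sqrt{\hat q}-\sqrt{q\otimes q})^2\leq J$.
The support of $\hat q$ is invariant under $\tau_s$, so~\eqref{hell} gives
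\[
\sum_{z\in E^2}\Big(\sqrt{(q\otimes q)(\tau_sz)}-\sqrt{R(z)(q\otimes q)(z)}\Big)^2\lesssim\varepsilon.
\]

If the four points of $z$ and $\tau_sz$ lie in $G$, then the summand is at least
\[
K^{-1}(m\otimes m)(z)\,\big(\nabla_s(\log q+U_q)(z)\big)^2.
\]
For such $z$, we have $\nabla_s\psi=\nabla_s(\log q+U_q)-\nabla_s(\log Q+U_Q)$, and the square of the last term is at most $K\eta$ by~(1) and~(3).
The other pairs have $m\otimes m$-measure at most $4m(G^c)\lesssim\cI$, and $\psi$ is bounded.
\hfill$\diamondsuit$

\medskip
On $G$, the ratios $q/m$ and $Q/m$ lie in $[K^{-1},K]$.
Together with~\eqref{monotone}, this gives
\[
\|\theta\|^2\lesssim(q-Q)(\theta)\leq(q-Q)(\psi).
\]
Since $q$ is a coupling, (2) gives $|(q-Q)(\psi-\psi^\circ)|\lesssim\eta$.
On $G$ we have $|q-Q|\lesssim|\theta|m$.
Thus~\eqref{bad}, Lemma~\ref{anova} and Claim~\ref{claim} give
\[
(q-Q)(\psi^\circ)\lesssim\|\theta\|\|\psi^\circ\|+\cI\lesssim\|\theta\|\sqrt\varepsilon+\varepsilon.
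\]
It follows that $\|\theta\|^2\lesssim\varepsilon$.
Using~\eqref{bad} once more, we conclude that
\[
\KL(q,Q)=\sum_E\Big(q\log\frac qQ-q+Q\Big)\lesssim\|\theta\|^2+\cI\lesssim\varepsilon.\qedhere
\]
\end{proof}

We now remove the term $J$ by conditioning.

\begin{proposition}\label{onepoint}
For $0\leq k\leq\min\{2,n-1\}$,
\[
\E_\nu\KL(q^{(k)},P)\lesssim\cI(\nu)+\frac1n.
\]
\end{proposition}
\begin{proof}
Put $\cI:=\cI(\nu)$ and $a_k:=\E_\nu\KL(q^{(k)},P)$ for $k<n$.
By exchangeability, $q^{(k)}$ is also the conditional law of $X_n$, so it is a martingale.
Hence
\[
a_{k+j}-a_k=\E_\nu\KL(q^{(k+j)},q^{(k)})\geq0.
\]
If $n-k\geq n/16$, then the uniform measure on $E'$ is at most $KP$.
Applying Lemma~\ref{tails} on $E'$ and using Lemma~\ref{pin}, we get
\begin{equation}\label{crude}
a_k\lesssim\cI+1\qquad\text{if }n-k\geq n/16.
\end{equation}
This proves the proposition for $n<16$.

Let $n\geq16$ and $k\leq n/2$, and let $Q:=P(\,\cdot\,|E')$.
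We have $1-P(E')\leq dk/n$ because $P$ is a coupling, and $P(E')\geq K^{-1}$ by Lemma~\ref{minimizer}.
Thus $\|Q-P\|_1$, $\|\bar Q-P\|_1$ and $-\log P(E')$ are at most $Kk/n$.
By Lemmas~\ref{minimizer} and~\ref{pin} and by~\eqref{monotone}, $Q$ satisfies the assumptions of Lemma~\ref{rigid} on $E'$ with $\eta=K(k+1)/n$.
The expectation of the corresponding $J$ is $\sum_{j=1}^3(a_{k+j}-a_k)\leq3(a_{k+3}-a_k)$.
Since $\KL(q^{(k)},P)=\KL(q^{(k)},Q)-\log P(E')$, we obtain
\[
a_k\leq K\Big(\cI+a_{k+3}-a_k+\frac{k+1}n\Big).
\]
With $\lambda:=K/(K+1)$, this implies $a_k\leq\lambda a_{k+3}+\cI+(k+1)/n$.

Start from $k\leq2$ and iterate until the index exceeds $n/2$.
This takes at least $n/8$ steps, and~\eqref{crude} applies to the final index.
Therefore
\[
a_k\lesssim\lambda^{n/8}(\cI+1)+\sum_{i\geq0}\lambda^i\Big(\cI+\frac{3i+3}n\Big)\lesssim\cI+\frac1n.\qedhere
\]
\end{proof}

\begin{corollary}\label{defect}
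For $n\geq2$, we have $\KL(\nu,\mu)\lesssim n\,\cI(\nu)+\log n$.
\end{corollary}
\begin{proof}
By~\eqref{standard} with $\theta=\log(P/p)$,
\[
\KL(q,p)=\KL(q,P)+q(\theta)\leq2\KL(q,P)+\log\Big(1+\sum_E\frac{(P-p)^2}p\Big).
\]
The last sum is at most $K\,\KL(p,P)$, because $K^{-1}\leq p/P\leq K$.
Proposition~\ref{onepoint}, applied to $\nu$ and $\mu$, gives $\KL(q,p)\lesssim\cI(\nu)+1/n$.
We apply this to every conditioned system and use the chain rule:
\[
\KL(\nu,\mu)=\sum_{k=0}^{n-1}\E_\nu\KL(q^{(k)},p^{(k)})\lesssim\sum_{k=0}^{n-1}\Big(\cI(\nu)+\frac1{n-k}\Big).\qedhere
\]
\end{proof}

\begin{corollary}\label{conc}
Let $n\geq3$, $\phi:E\to[0,1]$ and $\xi:=\pi_M(\phi)-P(\phi)$. Then
\begin{equation}\label{moments}
\E_\mu\exp\big(\sqrt n\,|\xi|/K\big)\leq2\ee^2,\qquad\E_\mu[\xi^4\,|\,Z]\lesssim n^{-3/2}.
\end{equation}
Moreover, for $k\leq2$ and $\theta:E\to\mathbb{R}$,
\begin{equation}\label{weak}
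\E_\mu|p^{(k)}(\theta)-p(\theta)|^2\lesssim\|\theta\|^2/n.
\end{equation}
\end{corollary}
\begin{proof}
For $|t|\leq1$, take $F\propto\ee^{tn\xi}$.
A swap changes $\log F$ by at most $2|t|$, so $\cI(\nu)\lesssim t^2$.
Proposition~\ref{onepoint} and~\eqref{standard} yield
\[
\Big|\frac{d}{dt}\log\E_\mu\ee^{tn\xi}\Big|=n|q(\phi)-P(\phi)|\leq K(n|t|+\sqrt n).
\]
Integration up to $t=\pm1/(K\sqrt n)$ proves the first inequality.

By Lemmas~\ref{pin} and~\ref{tails}, each possible value of $Z$ has probability at least $K^{-1}n^{-2d}$.
Hence the conditional exponential moment is at most $Kn^{2d}$.
Since $(\log a)^4$ is concave for $a\geq\ee^3$, Jensen's inequality gives $\E_\mu[\xi^4|Z]\lesssim n^{-2}(\log n)^4\lesssim n^{-3/2}$.

Finally, $p^{(k)},P\leq Km$ for $k\leq2$.
So~\eqref{standard} and Proposition~\ref{onepoint} give $\E_\mu\|(p^{(k)}-P)/m\|^2\lesssim1/n$, and~\eqref{weak} follows by the Cauchy--Schwarz inequality.
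\end{proof}

\section{Random swaps on a space of couplings}
The defect $\log n$ in Corollary~\ref{defect} will be removed with a spectral gap.
For this we need a linear version of Lemma~\ref{rigid} with no additive error.
Until Definition~\ref{chain}, all expectations are taken under $\mu$.
For a function $u$ of $M$, put
\[
u_k:=\E[u\,|\,X_1,\dots,X_k],\qquad v_k:=\E(u_{k+1}-u_k)^2,
\]
so that $\Var\,u=\sum_{k<n}v_k$.

\begin{lemma}\label{linear}
There are constants $K_1,n_1\leq K$, with $n_1\geq3$, such that for $n\geq n_1$,
\[
v_0\leq K_1\big(\cE(u)+v_1+v_2-2v_0+n^{-3/2}\Var\,u\big).
\]
\end{lemma}
\begin{proof}
We may assume $\E u=0$. Define
\[
g(e):=\E[u\,|\,X_1=e],\qquad w:=u_3-\sum_{i=1}^3g(X_i),\qquad W:=\E w^2.
\]
Then $v_0=p(g^2)$.
Each coordinate of $X_1$ is uniform and independent of $M$, so all marginals of the signed measure $gp$ vanish.
Expanding the square and using~\eqref{weak}, we find
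\begin{equation}\label{W}
W=v_1+v_2-2v_0+6\E[g(X_1)p^{(1)}(g)]\leq v_1+v_2-2v_0+Kn^{-1/2}v_0.
\end{equation}
It is enough to prove that
\begin{equation}\label{goal}
v_0\lesssim\varepsilon:=\cE(u)+W+n^{-3/4}v_0+n^{-3/2}\Var\,u.
\end{equation}
Indeed, we can then insert~\eqref{W} and, for $n\geq n_1$, absorb the terms $n^{-1/2}v_0$ and $n^{-3/4}v_0$ into the left-hand side.

Set
\[
h:=\sum_\omega f_\omega''(P(\phi_\omega))\,p(g\phi_\omega)\,\phi_\omega,\qquad\psi:=g+h.
\]
Then $|h|\lesssim\sqrt{v_0}$, and convexity gives $p(gh)\geq0$.
Hence $v_0\leq p(g\psi)=p(g\psi^\circ)\lesssim\sqrt{v_0}\|\psi^\circ\|$, and Lemma~\ref{anova} yields
\[
v_0\lesssim\sum_s\|\nabla_s\psi\|^2.
\]
The set of pairs $(e,e')$ sharing a coordinate is invariant under $\tau_s$, and each of its sections has $m$-measure at most $d/n$.
It therefore contributes at most $Kv_0/n$ to $\|\nabla_s\psi\|^2$.
On the other pairs, $m\otimes m$ and the law of $Z$ agree up to a factor $K$, by Lemmas~\ref{pin} and~\ref{tails}.
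Write $Y\approx Y'$ if $\E(Y-Y')^2\lesssim\varepsilon$.
It remains to show that $\nabla_s\psi(Z)\approx0$.

By~\eqref{weak} and $p(g)=0$,
\[
u_2(Z)=g(X_1)+g(X_2)+p^{(2)}(g)+\E[w|Z]\approx g(X_1)+g(X_2).
\]
The same holds at $\tau_sZ$, whose law is at most $K$ times that of $Z$. Thus
\begin{equation}\label{first}
u_2(\tau_sZ)-u_2(Z)\approx-\nabla_sg(Z).
\end{equation}
On the other hand, $u_2(\tau_sZ)=\E[r\,u(M^s)|Z]/\bar r$, where $\bar r:=\E[r|Z]$. Therefore
\begin{equation}\label{second}
\begin{split}
u_2(\tau_sZ)-u_2(Z)&=\frac{\E[r(u(M^s)-u(M))|Z]+\Cov(u,r|Z)}{\bar r}\\
&\approx\frac{\Cov(u,r|Z)}{\bar r}.
\end{split}
\end{equation}

We expand $r$ by Lemma~\ref{taylor} with $\pi=P$.
By~\eqref{moments}, for every value of $Z$,
\[
\Big|\frac{\ee^{\nabla_sU_P(Z)}}{\bar r}-1\Big|\lesssim n^{-3/8},\qquad
\Cov(u,\zeta|Z)^2\lesssim n^{-3/2}\Var(u|Z).
\]
By exchangeability and~\eqref{weak}, uniformly in $\omega$,
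\begin{align*}
\Cov(u,\xi_\omega|Z)
&=\frac{n-2}n\Big(p^{(2)}(g\phi_\omega)-p^{(2)}(g)p^{(2)}(\phi_\omega)+\Cov(w,\phi_\omega(X_3)|Z)\Big)\\
&\approx p(g\phi_\omega).
\end{align*}
Summing over $\omega$ with the help of $\sum b_\omega\leq\beta$, we get $\Cov(u,r|Z)/\bar r\approx\nabla_sh(Z)$.
Comparison of~\eqref{first} and~\eqref{second} now gives $\nabla_s(g+h)(Z)\approx0$, which proves~\eqref{goal}.
\end{proof}

Below, $K_0$ denotes a constant depending only on $d$ and $\beta$, with no claim on its size.

\begin{proposition}\label{poincare}
For every $u$, we have $\Var\,u\leq(Kn+K_0)\,\cE(u)$.
\end{proposition}
\begin{proof}
Choose $n_0\geq n_1$ such that $K_1\sum_{j\geq n_0}j^{-3/2}\leq1/2$.
For $n\leq n_0$ there are at most $(n_0!)^{d}$ assignments. They are connected by swaps, and their probabilities agree up to a factor $\ee^{n_0\beta}$.
Hence $\Var\,u\leq K_0\cE(u)$ in this case.

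Let $l:=n-n_0>0$.
The case just treated and Lemma~\ref{pin} give
\[
S:=\sum_{k>l}v_k\leq\E\,\Var(u\,|\,X_1,\dots,X_l)\leq K_0\cE(u).
\]
For $0\leq k\leq l$, apply Lemma~\ref{linear} conditionally on $X_1,\dots,X_k$ and take the expectation:
\[
v_k\leq K_1\big(\cE(u)+v_{k+1}+v_{k+2}-2v_k+(n-k)^{-3/2}\Var\,u\big).
\]
The sum of $v_{k+1}+v_{k+2}-2v_k$ over these $k$ telescopes, and is at most $2v_{l+1}+v_{l+2}\leq2S$.
Consequently,
\[
\Var\,u\leq K_1n\,\cE(u)+(2K_1+1)S+\frac12\Var\,u.\qedhere
\]
\end{proof}

\begin{definition}\label{chain}
Let $n\geq2$.
One step of the \emph{swap chain} chooses two distinct points of $M$ and a coordinate $s$ uniformly at random, and replaces $M$ by $M^s$ with probability $\min\{1,\mu(M^s)/\mu(M)\}$.
Let $M_t$ be the state at time $t$ when steps are made at the times of a Poisson process of rate one.
The \emph{relaxation time} $t_{\rm rel}$ is the inverse of the spectral gap.
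The \emph{mixing time} $t_{\rm mix}$ is the least $t$ such that, for every $M_0$, the law of $M_t$ is within total variation distance $1/4$ of $\mu$.
\end{definition}

\begin{theorem}\label{main}
Let $d\geq2$ and $\beta\geq1$.
There are $K=\ee^{O(d\beta)}$ and $K_0=K_0(d,\beta)$ such that, for every $n\geq2$ and every admissible energy,
\[
\frac n4\leq t_{\rm rel}\leq Kn+K_0,\qquad t_{\rm mix}\leq(Kn+K_0)\log n.
\]
Moreover, $t_{\rm mix}\geq\frac14n\log n$ if $n$ is large enough in terms of $d$ and $\beta$.
\end{theorem}
\begin{proof}
The chain is irreducible and reversible for $\mu$, and it accepts each proposal with probability at least $\ee^{-2\beta}$.
Its Dirichlet form is thus at least $\ee^{-2\beta}\cE/(2d)$, and Proposition~\ref{poincare} gives the upper bound on $t_{\rm rel}$.

For the mixing time, we pass from an entropy bound to a density bound by truncation. The same device is used in~\cite{Dy}.
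Let $\nu_t=F_t\mu$ be the law of $M_t$.
We have $\KL(\nu_0,\mu)\leq n\beta+d\log n!$, and Corollary~\ref{defect} gives, for $t>0$,
\[
\frac d{dt}\KL(\nu_t,\mu)\leq-\frac{\ee^{-2\beta}}{2d}\cI(\nu_t)\leq-\frac{\KL(\nu_t,\mu)-K\log n}{Kn}.
\]
Hence $\KL(\nu_{t_1},\mu)\lesssim\log n$ at some time $t_1\lesssim n\log n$.
Put $a:=8(\KL(\nu_{t_1},\mu)+1)$.
Since $\nu_{t_1}(\log_+F_{t_1})\leq a/8$, the event $\{F_{t_1}>\ee^a\}$ has $\nu_{t_1}$-probability at most $1/8$.
Conditioning on its complement changes $\nu_{t_1}$ by at most $1/8$ in total variation, and produces a density bounded by $2\ee^a$.
By the $L^2$ contraction, the total variation distance of $\nu_{t_1+t}$ from $\mu$ is at most
\[
\frac18+\frac12\sqrt{2\ee^a}\,\ee^{-t/t_{\rm rel}}.
\]
This is at most $1/4$ for some $t\lesssim t_{\rm rel}\log n$.

For the lower bound on $t_{\rm rel}$, choose $e$ with $\rho:=\mu(e\in M)\leq1/2$.
The indicator of $\{e\in M\}$ has Dirichlet form at most $2\rho/n$ and variance at least $\rho/2$.

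For the lower bound on $t_{\rm mix}$, let $Y$ count the points of $M_0$ that are never chosen before $t=\frac14n\log n$. Then
\[
\E Y=n\ee^{-2t/n}=\sqrt n,\qquad\E[Y(Y-1)]=(n-1)\ee^{2t/(n(n-1))}=(1+o(1))n.
\]
Thus $|M_t\cap M_0|\geq\sqrt n/2$ with probability tending to one.
Under $\mu$, the mean of $|M\cap M_0|$ is $n\,p(M_0)\leq T$ by Lemma~\ref{tails}.
So the total variation distance tends to one.
\end{proof}

Recall that the total variation distance at time $j\,t_{\rm mix}$ is at most $2^{-j}$ for $j\in\mathbb{N}$ (see \cite[Section~4.5]{LP}).
Together with~\eqref{moments}, this gives the following.

\begin{corollary}\label{solve}
Let $n\geq3$, $\varepsilon\in(0,1/4]$ and $t\geq(Kn+K_0)\log n\log(1/\varepsilon)$.
For every initial assignment and every $\phi:E\to[0,1]$, the coupling $\pi_{M_t}$ satisfies
\[
|\pi_{M_t}(\phi)-P(\phi)|\leq\frac{K\log(1/\varepsilon)}{\sqrt n}
\]
with probability at least $1-\varepsilon$.
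\end{corollary}

In the setting of Proposition~\ref{bregman}, the matrix $(\pi_{M_t}(A_i\times B_j))$ has row sums $x$ and column sums $y$ at all times, and Corollary~\ref{solve} bounds its distance from the minimizer of~\eqref{breg}.
For the Kullback--Leibler divergence, the constants do not depend on $N$, $x$ or $y$.
For other $f$, they depend on these data through $\beta$.

\begin{corollary}\label{perm}
Fix $d\geq2$ and $\delta\in(0,1)$.
For arrays $A=(a_e)_{e\in E}$ with rational entries in $[\delta,1]$, there is a fully polynomial randomized approximation scheme for the $d$-dimensional permanent
\[
\mathrm{per}\,A:=\sum_M\prod_{e\in M}a_e.
\]
\end{corollary}
\begin{proof}
The energy $\pi\mapsto\pi(-\log a)$ is admissible with $\beta=\max\{1,\log(1/\delta)\}$, and its acceptance probabilities are computed from four entries of $A$.
By Theorem~\ref{main}, we can sample from $\mu$ within total variation distance $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

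We conclude by the usual reduction of counting to sampling~\cite{JVV}.
Fix $e\in E$, and let $A'$ be obtained by deleting the $d$ slices through $e$.
By Lemma~\ref{tails},
\[
\frac{a_e\,\mathrm{per}\,A'}{\mathrm{per}\,A}=\mu(e\in M)\geq T^{-1}n^{1-d}.
\]
So polynomially many samples estimate this ratio within relative error $\varepsilon/(4n)$, with failure probability at most $1/(4n)$.
Repeat with $A'$, and combine the $n$ estimates.
\end{proof}

\begin{remark}\label{expo}
In Theorem~\ref{main}, an exponential dependence on $\beta$ is necessary.
Let $d=2$, and divide $V_1$ and $V_2$ into three equal classes indexed by $\mathbb{Z}/3\mathbb{Z}$.
Let $n_c$ count the points of $M$ whose classes $(i,j)$ satisfy $j-i=c$, and take the linear energy with $n\Phi(\pi_M)=\beta n_2$.
A swap that changes these counts replaces two equal differences by the two other residues, or conversely.
It therefore changes $n_2$, and it changes each count by at most two.

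Start from $n_0=n$.
Swaps increasing $n_2$ occur at rate at most $\ee^{-\beta}$, and there are at most twice as many swaps decreasing $n_2$.
Hence the mean of $n-n_0$ at time $t$ is at most $6t\ee^{-\beta}$.
The symmetry $(i,j)\mapsto(-i,1-j)$ shows that $\E_\mu n_0\leq n/2$.
Thus $t_{\rm mix}\geq n\ee^\beta/24$.
\end{remark}

\begin{remark}\label{conv}
The convexity assumption cannot be dropped.
Let $d=2$ and $4\,|\,n$, let $A\subset V_1$ and $B\subset V_2$ have $n/2$ elements, and take
\[
\Phi(\pi)=-16\Big(\pi(A\times B)-\frac14\Big)^2.
\]
A fraction at least $2^{-n}$ of all assignments satisfy $\pi_M(A\times B)=1/2$, and each of them has weight $\ee^n$.
Hence the set $\{\pi_M(A\times B)=1/4\}$ has $\mu$-measure at most $(2/\ee)^n$.
This set separates two sets of equal measure, because a swap changes $\pi_M(A\times B)$ by at most $1/n$.
So $t_{\rm rel}$ is exponential in $n$, although all derivatives of $\Phi$ are bounded.
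\end{remark}

\begin{thebibliography}{99}
\bibitem{Ba} A.~Barvinok, \emph{Approximating permanents and hafnians}, Discrete Anal. (2017), Paper No.~2.
\bibitem{BS} A.~Barvinok and A.~Samorodnitsky, \emph{Computing the partition function for perfect matchings in a hypergraph}, Combin. Probab. Comput. \textbf{20} (2011), 815--835.
\bibitem{CNZ} S.~Chewi, A.~Nitanda and M.~S.~Zhang, \emph{Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy}, preprint (2024).
\bibitem{CLP} G.~Conforti, D.~Lacker and S.~Pal, \emph{Projected Langevin dynamics and a gradient flow for entropic optimal transport}, preprint (2023).
\bibitem{Cu} M.~Cuturi, \emph{Sinkhorn distances: lightspeed computation of optimal transport}, Adv. Neural Inf. Process. Syst. \textbf{26} (2013).
\bibitem{DS} P.~Diaconis and M.~Shahshahani, \emph{Generating a random permutation with random transpositions}, Z. Wahrsch. Verw. Gebiete \textbf{57} (1981), 159--179.
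\bibitem{JSV} M.~Jerrum, A.~Sinclair and E.~Vigoda, \emph{A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries}, J. ACM \textbf{51} (2004), 671--697.
\bibitem{JVV} M.~Jerrum, L.~Valiant and V.~Vazirani, \emph{Random generation of combinatorial structures from a uniform distribution}, Theoret. Comput. Sci. \textbf{43} (1986), 169--188.
\bibitem{JLQY} X.~Jiang, Z.~Liu, L.~Qiu and S.~Yu, \emph{SWAP: a scalable, warm-startable, anytime permutation solver for optimal transport}, arXiv:2609.28035.
\bibitem{La} D.~Lacker, \emph{Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions}, Probab. Math. Phys. \textbf{4} (2023), 377--432.
\bibitem{LP} D.~A.~Levin and Y.~Peres, \emph{Markov chains and mixing times}, 2nd ed., Amer. Math. Soc., 2017.
\bibitem{LY} S.-L.~Lu and H.-T.~Yau, \emph{Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics}, Comm. Math. Phys. \textbf{156} (1993), 399--433.
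\bibitem{Dy} \emph{Mixing time of a random transpositions chain on Dyck paths}, arXiv:2612.13484.
\bibitem{Mo} A.~Montanari, \emph{Estimating random variables from random sparse observations}, Eur. Trans. Telecommun. \textbf{19} (2008), 385--403.
\bibitem{MST} K.~Morikuni, K.~Sakakibara and A.~Takatsu, \emph{Error estimate for regularized optimal transport problems via Bregman divergence}, arXiv:2309.11666.
\bibitem{Mu} S.~Mukherjee, \emph{Estimation in exponential families on permutations}, Ann. Statist. \textbf{44} (2016), 853--875.
\bibitem{RT} P.~Raghavendra and N.~Tan, \emph{Approximating CSPs with global cardinality constraints using SDP hierarchies}, Proc. SODA (2012), 373--387.
\bibitem{Ta} A.~Takatsu, \emph{Relaxation of optimal transport problem via strictly convex functions}, arXiv preprint (2021).
\bibitem{Wa} S.~Wang, \emph{Uniform log-Sobolev inequalities for mean field particles with flat-convex energy}, preprint (2024).
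\bibitem{Zh} C.~Zhong, \emph{Mallows permutation models with $L^1$ and $L^2$ distances I: hit and run algorithms and mixing times}, preprint (2021).
\end{thebibliography}

\end{document}
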